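\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\mathrm i}

\title{Limits of Alias-Free Interferometric Imaging:\\[1mm]
\LARGE A Logarithmic Law for Conditioning and the Cost of Random Speckles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fiber with $Q$ cores probes the spectrum of an image at the differences of its core positions. Leblanc \emph{et al.} showed that $O(K\ln N)$ random speckles recover a $K$-sparse image of $N$ pixels, assuming that these differences are distinct grid points of the Nyquist band and that they form a restricted isometry with distortion $1/2$. We prove that the two assumptions are incompatible for $K\ge16$ and $Q\ge63$, and we study what can be achieved under the first one alone. Every admissible layout has restricted condition number at least $(1/\pi-o(1))\ln\min(K,Q)$. Cores drawn from an arcsine law attain this bound, including its constant, when $K\ln^5N\ll Q\ll N^{1/4}/\sqrt{\ln N}$. For independent uniform phases, we also determine the number of speckles that each admissible layout needs for stable recovery, up to a factor $O(\ln N)$ and a constant rescaling of $K$. An evenly filled square aperture needs at least of order $K^2$ speckles with any decoder, even for nonnegative images and noiseless data. The arcsine layout needs only $O(K\ln N)$.
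\end{abstract}

\section{Introduction}

Lensless endoscopes replace the optics at the tip of a probe by computation. In the version based on a multicore fiber (MCF), a modulator sets the phase of each of the $Q$ cores, the cores interfere into a speckle on the sample, and one detector records the returning light. Each exposure yields a single number, so the acquisition time is governed by the number $M$ of speckles.

Leblanc, Hofer, Sivankutty, Rigneault and Jacques~\cite{LHSRJ} identified each reading with a symmetric rank-one projection (SROP) of a matrix of Fourier coefficients of the image. The frequencies involved, called \emph{visibilities}, are the differences of the core positions. They proved that $M=O(K\ln(eN/K))$ readings allow stable recovery of $K$-sparse images of $N$ pixels, under two hypotheses on the layout. The visibilities must be distinct grid points of the Nyquist band~\cite[Assumption~3]{LHSRJ}, and they must have the restricted isometry property (RIP)~\cite[Assumption~5]{LHSRJ}.

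The second hypothesis is supported there by results on uniformly random frequencies, and is not verified for any layout. The authors note that a difference set cannot have uniform density, and leave open how this affects SROP sensing. In this work, we quantify the effect. It excludes a bounded restricted condition number for every admissible layout, and it squares the sample complexity of an evenly filled aperture. A suitable layout avoids the second loss.

\subsection{Related works}

The SROP analysis of~\cite{LHSRJ} builds on~\cite{CCG}. It was extended to radio-interferometry in~\cite{LWJ}, again with the RIP of the visibilities as a hypothesis. For random antenna arrays, H\"ugel, Rauhut and Strohmer~\cite{HRS} recover a fixed sparse scene when $Q^2\gtrsim K\ln^2N$, and Rossi, Haimovich and Eldar~\cite{RHE} obtain uniform guarantees from coherence. The apertures in these two works are tuned to make the sensing matrix isotropic, by letting frequencies wrap around the band. This is not possible in the setting of~\cite{LHSRJ}.

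The unevenness of difference sets is a classical topic in additive number theory~\cite{Leech} and in array design~\cite{Keto}. Barnard and Steinerberger~\cite{BS} bound the minimum of an autocorrelation on an interval in terms of its integral. They use the arcsine density as an example whose autocorrelation stays bounded below, and we borrow this example. In these problems the loss is a constant factor. The RIP also involves the maximum of the autocorrelation, and the loss then diverges. The closest argument known to us is the one by which Erd\H{o}s found a logarithmic loss in the density of infinite Sidon sets~\cite[Ch.~II]{HR}. We obtain the exact constant from a variant of Hilbert's inequality~\cite[Ch.~IX]{HLP}.

For correlated Gaussian measurements, a restricted eigenvalue of the covariance gives a sufficient sample size~\cite{RWY}, and ill-conditioning gives lower bounds for the Lasso~\cite{KKMR}. Our upper bound on $M$ is a standard application of the small-ball method~\cite{Mendelson}. Our lower bound uses the null space criterion of~\cite{CDD} and, as in~\cite{Woj}, cancels a set of readings by a correction of small $\ell_1$-norm. We control this correction through the symmetry of the sketches under permutations of the cores.

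\subsection{Contributions}

We call a layout \emph{admissible} if it satisfies~\cite[Assumption~3]{LHSRJ}.

\noindent\textbf{A logarithmic law}: Every admissible layout has restricted condition number at least $\frac1\pi\ln R-O(\ln\ln R)$, with $R=\min(K,Q)$ (Prop.~\ref{prop:log}). An arcsine layout attains this value when $Q$ exceeds $K$ by logarithmic factors and the grid is fine enough (Prop.~\ref{prop:arcsine}). For $Q\ge63$, a flat $4\times4$ patch already violates the RIP used in~\cite{LHSRJ} (Prop.~\ref{prop:patch}).

\noindent\textbf{Sample complexity of a layout}: For independent uniform phases, a single restricted eigenvalue governs the number of speckles and the noise amplification, both from above and from below (Props.~\ref{prop:suff} and~\ref{prop:nec}). The lower bounds apply to every decoder, even on nonnegative images.

\noindent\textbf{Comparison of apertures}: With such phases, an evenly filled admissible square requires $M\gtrsim K^2$. This is tight up to logarithms for uniformly random layouts with enough cores on a fine grid. In an inscribed disc, no value of $M$ gives stable recovery for large $K$. The arcsine layout above achieves $M=O(K\ln N)$ (Sec.~\ref{sec:layouts}).

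\textbf{Notations and conventions:} The letters $c,C$ denote positive absolute constants whose values may change. Images are real vectors indexed by $x\in\{0,\dots,N_1-1\}^2$, with $N_1\ge4$ even and $N=N_1^2$. We always take $K\le N$. We write $\|\cdot\|$ for the $\ell_2$-norm, $e_x$ for a canonical vector, $f_K$ for a best $K$-term approximation of $f$, and $f_\pm$ for its positive and negative parts. Frequencies are in radians per pixel, and $\hat v(\nu)=\sum_xv_xe^{-\im\nu\cdot x}$. The frequency grid is $\hat{\mathcal G}=\frac{2\pi}{N_1}\mathbb Z^2\cap[-\pi,\pi)^2$. Means and convolutions of periodic functions refer to the uniform probability measure.

\section{Alias-free MCF imaging}

\subsection{Sensing model description}

Let $\Omega=\{\theta_q\}_{q=1}^Q\subset\R^2$, with $Q\ge2$, be the core positions in frequency units. A sketching vector $\alpha_m\in\mathbb C^Q$ produces the speckle $S_m(x)=|\sum_q\alpha_{mq}e^{\im\theta_q\cdot x}|^2$ and the reading
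\begin{equation}\label{eq:raw}
y_m(f)=\langle S_m,f\rangle=\sum_{j,l}\bar\alpha_{mj}\alpha_{ml}\,\hat f(\theta_j-\theta_l).
\end{equation}
For sketches with entries of modulus one, centering the readings removes the terms $j=l$. This gives the debiased operator
\[
\cB(f)_m=\xi_m(f)-\frac1M\sum_{i=1}^M\xi_i(f),
\]
where
\[
\xi_m(f)=\frac1{\sqrt{Q(Q-1)}}\sum_{j\ne l}\bar\alpha_{mj}\alpha_{ml}\,\hat f(\theta_j-\theta_l).
\]
It is the operator of~\cite{LHSRJ} up to a scalar factor. The image is estimated from $y^{\rm c}=\cB(f)+n$, with $\|n\|_1\le\epsilon$, by
\begin{equation}\label{eq:bpdn}
\tilde f\in\arg\min_v\|v\|_1\quad\text{s.t.}\quad\|y^{\rm c}-\cB(v)\|_1\le\epsilon .
\end{equation}
The guarantee of interest is the instance optimality
\begin{equation}\label{eq:io}
\|f-\tilde f\|\le C_0\frac{\|f-f_K\|_1}{\sqrt K}+D_0\frac\epsilon M .
\end{equation}
In our normalization, the conclusion of~\cite{LHSRJ} implies~\eqref{eq:io} with $C_0,D_0=O(1)$.

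\subsection{Working assumptions}

\begin{assumption}[Alias-free aperture]\label{a:band}
$\Omega\subset[0,\pi)^2$.
\end{assumption}

\begin{assumption}[Distinct grid visibilities]\label{a:grid}
The $Q(Q-1)$ differences $\theta_j-\theta_l$, $j\ne l$, are distinct nonzero points of $\hat{\mathcal G}$.
\end{assumption}

Assumption~\ref{a:grid} is~\cite[Assumption~3]{LHSRJ}. It implies Assumption~\ref{a:band} after a translation of $\Omega$, which changes no reading. Indeed, the differences come in opposite pairs, so all their coordinates have modulus less than $\pi$. We separate the two assumptions because Props.~\ref{prop:patch} and~\ref{prop:log} need only the first.

\begin{assumption}[Random phases]\label{a:phase}
The $\alpha_{mq}$ are independent and uniform on the unit circle.
\end{assumption}

The energy that the visibilities capture from an image $v$ is
\[
\cE(v)=\frac1{Q(Q-1)}\sum_{j\ne l}|\hat v(\theta_j-\theta_l)|^2 .
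\]
Let $a_K$ and $b_K$ be its minimum and maximum over unit $K$-sparse vectors. Since $\cE(e_x)=1$, we have $a_K\le1\le b_K$. The \emph{restricted condition number} is
\[
\kappa_K=\sqrt{b_K/a_K}\in[1,\infty].
\]
The RIP of~\cite[Assumption~5]{LHSRJ} reads $1-\delta\le a_K\le b_K\le1+\delta$, and it is used with $\delta=1/2$. For real $s\ge1$, we also define the restricted eigenvalue
\[
\phi_s=\min\{\cE(v):\|v\|=1,\ \|v\|_1\le\sqrt s\}\le1 .
\]

\section{Conditioning of the visibilities}

We begin with an explicit obstruction, proved in Appendix~\ref{app:patch}.

\begin{proposition}[A flat patch]\label{prop:patch}
Under Assumption~\ref{a:band},
\[
b_{16}\ge\frac{(25/19)^2\,Q-16}{Q-1}.
\]
In particular, $b_K>3/2$ whenever $K\ge16$ and $Q\ge63$.
\end{proposition}

The recovery guarantee of~\cite{LHSRJ} invokes the RIP at a sparsity level $K_0>1024$, with $Q(Q-1)$ at least $4K_0$ times a polylogarithmic factor. If that factor is at least one, then $Q\ge65$, and no layout meets the hypotheses.

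One might hope to repair this by allowing a larger distortion, or by rescaling. Our main result, proved in Appendix~\ref{app:log}, excludes both. It also covers apertures slightly wider than Assumption~\ref{a:band} allows, whose visibilities are read modulo $2\pi$.

\begin{proposition}[Logarithmic law]\label{prop:log}
Let $\Omega\subset[0,(1+\gamma)\pi]^2$ with $\gamma\ge0$, and suppose that $R=\min(K,Q,\gamma^{-2})\ge3$. Then
\begin{equation}\label{eq:log}
\kappa_K\ge\tfrac1\pi\ln R-C\ln\ln R .
\end{equation}
Under Assumption~\ref{a:band}, this holds with $R=\min(K,Q)$.
\end{proposition}

The condition $\cE(v)=0$ consists of $Q(Q-1)$ real linear equations, so $\kappa_K=\infty$ unless $Q\ge\sqrt K$. Thus $\kappa_K\ge c\ln K$ for every alias-free layout. The bound passes to the SROP operator (see Appendix~\ref{app:suff}).

\begin{corollary}[RIP$_{\ell_2/\ell_1}$ constants]\label{cor:rip}
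Under Assumptions~\ref{a:band} and~\ref{a:phase}, the following holds with probability at least $1-Ce^{-cM}$. If
\[
\mathsf m\|v\|\le\tfrac1M\|\cB(v)\|_1\le\mathsf M\|v\|
\]
for all $K$-sparse $v$, with $\mathsf m>0$, then $\mathsf M/\mathsf m\ge c\ln K$.
\end{corollary}

The bounded ratio obtained in~\cite[Prop.~2]{LHSRJ} therefore cannot be reached by another choice of alias-free layout, or by more speckles.

We now show that the constant $1/\pi$ is exact. For a \emph{uniform layout}, draw the $2Q$ core coordinates independently and uniformly in $[0,\pi)$, and round them down to $\frac{2\pi}{N_1}\mathbb Z$. For an \emph{arcsine layout}, do the same with the density
\[
t\mapsto\frac1{\pi\sqrt{t(\pi-t)}},\qquad 0<t<\pi .
\]

\begin{proposition}[Arcsine layout]\label{prop:arcsine}
Let $K\ge3$ and
\begin{equation}\label{eq:range}
CK\ln^5N\le Q\le cN^{1/4}/\sqrt{\ln N}.
\end{equation}
With probability at least $0.9$, the arcsine layout satisfies Assumptions~\ref{a:band} and~\ref{a:grid}, and
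\[
\kappa_K\le\tfrac1\pi\ln K+C\ln\ln K,\qquad\phi_{9K}\ge\tfrac14 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:random}. In the range~\eqref{eq:range}, the least restricted condition number of an admissible layout is thus
\[
\tfrac1\pi\ln K+O(\ln\ln K).
\]

\section{Image reconstruction}

\subsection{Reconstruction analysis}

Since the RIP is unavailable, we work with $\phi_s$. The following statement, proved in Appendix~\ref{app:suff}, does not involve $b_K$.

\begin{proposition}[Sufficient number of speckles]\label{prop:suff}
Fix a layout with $\phi_{9K}>0$. Suppose that Assumption~\ref{a:phase} holds and
\[
M\ge C\,K\ln N/\phi_{9K}.
\]
With probability at least $1-e^{-cM}$, every solution of~\eqref{eq:bpdn} satisfies~\eqref{eq:io} with $C_0=2$ and $D_0=C/\sqrt{\phi_{9K}}$, for all $f\in\R^N$ and all $\|n\|_1\le\epsilon$.
\end{proposition}

For the converse we ask much less of the decoder. We call a family of sketches \emph{$(K,C_0)$-stable} if some function $\tilde f$ of the exact readings~\eqref{eq:raw} satisfies~\eqref{eq:io} with $\epsilon=0$ for all nonnegative $f$.

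\begin{proposition}[Necessary number of speckles]\label{prop:nec}
Suppose that Assumption~\ref{a:grid} holds. Let $C_0\ge1$ and $s=K/(9C_0^2)\ge1$.

(i) Under Assumption~\ref{a:phase}, the sketches are $(K,C_0)$-stable with probability at most $M\phi_s/s$.

(ii) Take any sketches with entries of modulus one, in any number. If a decoder using $y^{\rm c}$ and $\epsilon$ satisfies~\eqref{eq:io} for all nonnegative $f$, all $\epsilon\ge0$ and all $\|n\|_1\le\epsilon$, then $D_0\sqrt{\phi_s}\ge2/3$.
\end{proposition}

This is proved in Appendix~\ref{app:nec}. Up to a constant rescaling of $K$, an admissible layout therefore needs between $cK/\phi_K$ and $CK\ln N/\phi_K$ random speckles, and its noise amplification is of order $\phi_K^{-1/2}$.

\subsection{Application to core layouts}\label{sec:layouts}

Frequencies near $(\pi,\pi)$ are seen only by pairs of cores in opposite corners of the aperture. Let $\beta(t)$ be the fraction of the cores within $\ell_\infty$-distance $t$ of a corner of $[0,\pi]^2$.

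\begin{corollary}[Corner occupancy]\label{cor:corner}
Suppose that Assumptions~\ref{a:band} and~\ref{a:grid} hold. For $s\ge9$,
\begin{equation}\label{eq:corner}
\phi_s\le s\,\beta(3\pi/\sqrt s)^2 .
\end{equation}
Let $C_0\ge1$, $K\ge81C_0^2$ and $t=9\pi C_0/\sqrt K$. Under Assumption~\ref{a:phase}, the sketches are $(K,C_0)$-stable with probability at most $M\beta(t)^2$. If $\beta(t)=0$, no family of sketches is $(K,C_0)$-stable.
\end{corollary}

The proof is also in Appendix~\ref{app:nec}. We apply these results to three kinds of admissible layouts.

\paragraph{Round apertures}
The disc inscribed in the square is at $\ell_\infty$-distance more than $\pi/7$ from the corners. For a layout in this disc, stability fails for all sketches and all $M$ once $K\ge(63C_0)^2$. This includes a Fermat spiral, the arrangement used in~\cite{LHSRJ}, whenever it is placed admissibly in the disc.

\paragraph{Evenly filled squares}
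We call a layout evenly filled if $\beta(t)\le\Gamma t^2$ at the scale $t$ of Cor.~\ref{cor:corner}, for a constant $\Gamma$. Stability with probability $1/2$ then requires
\begin{equation}\label{eq:square}
M\ge c\,K^2/(\Gamma^2C_0^4).
\end{equation}
The exponent is exact, as shown in Appendix~\ref{app:random}.

\begin{proposition}[Uniform layout]\label{prop:uniform}
Let $K\ge324$ and $CK^2\ln^4N\le Q\le cN^{1/4}/\sqrt{\ln N}$. With probability at least $0.9$, the uniform layout satisfies Assumptions~\ref{a:band} and~\ref{a:grid}, and
\[
\frac c{K\ln K}\le\phi_{9K}\le\phi_{K/36}\le\frac CK .
\]
For such a layout, under Assumption~\ref{a:phase}, $(K,2)$-stability with probability at least $1/2$ requires $M\ge cK^2$, and it holds when $M\ge CK^2\ln K\ln N$.
\end{proposition}

\paragraph{Arcsine layouts}
In the range~\eqref{eq:range}, Props.~\ref{prop:arcsine} and~\ref{prop:suff} give~\eqref{eq:io} with $C_0=2$, $D_0=O(1)$ and $M=O(K\ln N)$. This is the error bound sought in~\cite{LHSRJ}, with no unverified hypothesis on the layout. The crowding of the corners cannot be avoided. By Cor.~\ref{cor:corner}, any admissible layout with this performance places a fraction at least $c/\sqrt{K\ln N}$ of its cores in a fraction $O(1/K)$ of the aperture.

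\subsection{Scope and limitations}

Our lower bounds concern apertures that fit, or nearly fit, the Nyquist band. They do not exclude a bounded condition number for an aperture that is wider by a fixed factor. The simulations of~\cite{LHSRJ} draw the cores over a full period, twice the width allowed by Assumption~\ref{a:band}, so they do not conflict with our results.

The bound~\eqref{eq:square} uses distinct visibilities and random phases. It does not cover sketches designed for the layout, although the noise bound in Prop.~\ref{prop:nec}(ii) does. It also concerns stable recovery, and says nothing against the uniqueness of exactly sparse images. Finally, the arcsine construction uses more than $K$ cores. We do not reach the scaling $Q^2\approx K$ proposed in~\cite{LHSRJ}.

\section{Conclusion and Perspectives}

The visibilities of an alias-free fiber cannot stay well conditioned as the sparsity grows. In the range~\eqref{eq:range}, the best condition number is asymptotic to $\frac1\pi\ln K$. Recovery from $O(K\ln N)$ random speckles is nevertheless possible, provided that the cores accumulate in the corners of the aperture.

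Two questions remain. The first is whether~\eqref{eq:log} is attained when $Q$ is much smaller than $K$. The second is the exact logarithmic factor between the bounds of Props.~\ref{prop:suff} and~\ref{prop:nec}.

\appendices

\section{Proof of Proposition~\ref{prop:patch}}\label{app:patch}

Translate $\Omega$ into $[-\frac\pi2,\frac\pi2]^2$ and put $\mu_x=\frac1Q\sum_qe^{\im\theta_q\cdot x}$. Let $v$ equal $1/4$ on a $4\times4$ patch and zero elsewhere, so that $\|v\|=1$. With $c_i=1-|i|/4$,
\[
W:=\frac1{Q^2}\sum_{j,l}|\hat v(\theta_j-\theta_l)|^2=\sum_{\|x\|_\infty\le3}c_{x_1}c_{x_2}|\mu_x|^2 .
\]
The polynomial
\[
p(t)=1+\lambda\cos t\,\big(\cos t-\tfrac{\sqrt3}2\big)^2,\qquad\lambda=\tfrac{4\sqrt3}{25},
\]
is at least $1$ on $[-\frac\pi2,\frac\pi2]$. Its Fourier coefficients are
\[
p_0=\tfrac{19}{25},\quad p_{\pm1}=\tfrac{3\lambda}4,\quad p_{\pm2}=-\tfrac{\sqrt3\lambda}4,\quad p_{\pm3}=\tfrac\lambda8 ,
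\]
so $\sum_ip_i^2/c_i=(\frac{19}{25})^2+\frac{19}8\lambda^2=\frac{19}{25}$. We average $p\otimes p$ over the cores and apply the Cauchy--Schwarz inequality:
\[
1\le\sum_xp_{x_1}p_{x_2}\mu_x\le\tfrac{19}{25}\sqrt W .
\]
Since $|\hat v(0)|^2=16$, we have $\cE(v)=(QW-16)/(Q-1)$, which gives the bound. That bound increases with $Q$ and exceeds $1.501$ at $Q=63$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:log}}\label{app:log}

We first compare the peak of an autocorrelation with its minimum. We then apply this comparison to a smoothed layout.

\begin{lemma}[Peak of an autocorrelation]\label{lem:hilbert}
Let $g\in L^2(\R^2)$ be nonnegative and supported in a square of side $\Lambda\in(\pi,2\pi)$, parallel to the axes. Put $A(\nu)=\int g(\theta+\nu)g(\theta)\,d\theta$ and $A^{\rm per}(\nu)=\sum_{z\in\mathbb Z^2}A(\nu+2\pi z)$. Then
\[
A^{\rm per}(0)\ge\frac4{\pi^2}\Big(\ln\frac{\Lambda+\pi}{\Lambda-\pi}-\frac{2\pi}\Lambda\Big)^2\min_\nu A^{\rm per}(\nu).
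\]
\end{lemma}

\begin{proof}
For $|t|<2$ and $|x|<1$, let
\[
H(t)=\frac{t^2}{4-t^2}=\frac1{2-t}+\frac1{2+t}-1,\quad u(x)=\frac1{\sqrt{1-x^2}} .
\]
We have $\int_{-1}^1u=\pi$, and $\int_{-1}^1\frac{u(y)}{z\pm y}\,dy=\pi/\sqrt{z^2-1}$ for $z>1$. Therefore
\begin{multline*}
\frac1{\pi u(x)}\int_{-1}^1H(x-y)u(y)\,dy\\
=\sqrt{\frac{1+x}{3-x}}+\sqrt{\frac{1-x}{3+x}}-\sqrt{1-x^2}.
\end{multline*}
For $0\le x<1$, the first term is at most $1$ and the second is at most $\sqrt{1-x^2}$. The expression is even, so it is at most $1$ for all $|x|<1$. By Schur's test, the nonnegative symmetric kernel $H(x-y)$ has norm at most $\pi$ on $L^2[-1,1]$.

After rescaling, the kernel $H_\Lambda(t)=t^2/(\Lambda^2-t^2)$ has norm at most $\pi\Lambda/2$ on an interval of length $\Lambda$. Its tensor square gives
\[
\int_{(-\Lambda,\Lambda)^2}A(\nu)H_\Lambda(\nu_1)H_\Lambda(\nu_2)\,d\nu\le\Big(\frac{\pi\Lambda}2\Big)^2A(0).
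\]
The function $H_\Lambda$ increases with $|t|$. Reducing its argument modulo $2\pi$ into $[-\pi,\pi]$ can thus only decrease it. Since $A\ge0$, the left side is at least $\min A^{\rm per}$ times the square of
\[
\int_{-\pi}^\pi H_\Lambda(t)\,dt=\Lambda\ln\frac{\Lambda+\pi}{\Lambda-\pi}-2\pi .
\]
Finally, $A^{\rm per}(0)=A(0)$ because $\Lambda<2\pi$.
\end{proof}

We now prove the proposition, writing $a=a_K$ and $b=b_K$. By adjusting $C$, we may assume that $R$ is large. We may also assume that $a\ge1/\ln^2R$, since otherwise $\kappa_K\ge\ln R$. The visibilities are symmetric, so $\cE(u)=\cE(\Re u)+\cE(\Im u)$. Hence $a\le\cE(u)\le b$ also for complex unit $K$-sparse vectors $u$.

\emph{Smoothing.} Set
\[
k=\lfloor\sqrt{R/\ln R}\rfloor,\quad r=\lceil2\ln k\rceil,\quad\ell=\lfloor k/r\rfloor,\quad\eta=e\pi/\ell .
\]
By the Fej\'er--Riesz theorem, a nonnegative trigonometric polynomial of one variable, with mean one and degree less than $k$, equals $|\hat u|^2$ for a unit vector $u\in\mathbb C^k$. In particular, it is bounded by $k$.

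Let $J$ be the multiple of
\[
\Big(\frac{\sin(\ell t/2)}{\ell\sin(t/2)}\Big)^{2r}
\]
with mean one. Its degree is $r(\ell-1)<k$, so both $J$ and $J*J$ are such polynomials. For $\eta\le|t|\le\pi$ we have $|\ell\sin(t/2)|\ge e$, and hence
\begin{equation}\label{eq:tail}
J(t)\le J(0)e^{-2r}\le k^{-3}.
\end{equation}

The function $g(\theta)=\frac1Q\sum_q(J\otimes J)(\theta-\theta_q)$ is nonnegative and has mean one. With $G=(J*J)\otimes(J*J)$, its periodic autocorrelation is
\[
W(\nu)=\frac1{Q^2}\sum_{j,l}G\big(\nu-(\theta_j-\theta_l)\big).
\]
For each $\nu$, we have $G(\nu-\cdot)=|\hat u_\nu|^2$ for a complex unit vector $u_\nu$ supported on a $k\times k$ patch. This patch fits in the image because $k^2\le K\le N$. Separating the terms $j=l$ gives
\[
W(\nu)=\big(1-\tfrac1Q\big)\cE(u_\nu)+\tfrac1QG(\nu).
\]
As $0\le G\le k^2\le Q/\ln R$ and $b\ge1$, we obtain
\begin{equation}\label{eq:W}
\big(1-\tfrac1Q\big)a\le W\le\big(1+\tfrac1{\ln R}\big)b .
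\end{equation}

\emph{Truncation.} The square $[-\eta,(1+\gamma)\pi+\eta]^2$ has side $\Lambda$ with
\[
0<\Lambda-\pi=\gamma\pi+2\eta\le C(\ln R)^{3/2}/\sqrt R .
\]
In particular $\Lambda<2\pi$. Outside this square, taken modulo $2\pi$, \eqref{eq:tail} gives $g\le k^{-2}$. Let $g_0$ be the restriction of $g$ to the square, and let $W_0=(2\pi)^{-2}A^{\rm per}$ be the periodic autocorrelation of $g_0$. Since $g$ has mean one, $W-2k^{-2}\le W_0\le W$. By~\eqref{eq:W} and $a\ge1/\ln^2R$, for large $R$,
\[
\big(1-\tfrac1{\ln R}\big)a\le W_0\le\big(1+\tfrac1{\ln R}\big)b .
\]
Lemma~\ref{lem:hilbert}, applied to $g_0$, now yields
\[
\Big(1+\frac C{\ln R}\Big)\kappa_K\ge\frac2\pi\Big(\frac12\ln R-\frac32\ln\ln R-C\Big),
\]
and~\eqref{eq:log} follows.\hfill$\square$

\section{Proof of Proposition~\ref{prop:suff} and Corollary~\ref{cor:rip}}\label{app:suff}

The products $\bar\alpha_{mj}\alpha_{ml}$, $j\ne l$, are centered and orthonormal. Thus $\E\xi_m(v)=0$ and $\E\xi_m(v)^2=\cE(v)$. Multiplying the $\alpha_{mq}$ by independent random signs preserves their law. Given the $\alpha_{mq}$, the result is a quadratic form in the signs with variance at most $2\cE(v)$. Bonami's inequality~\cite[Ch.~9]{OD} then gives
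\begin{equation}\label{eq:moments}
(\E|\xi_m(v)|^p)^{1/p}\le(p-1)\sqrt{2\cE(v)},\qquad p\ge2 .
\end{equation}

Let $M'=\lfloor M/2\rfloor$ and $\zeta_i=\xi_{2i}-\xi_{2i-1}$. The triangle inequality gives
\begin{equation}\label{eq:pair}
\sum_{i=1}^{M'}|\zeta_i(v)|\le\|\cB(v)\|_1\le2\sum_{m=1}^M|\xi_m(v)| .
\end{equation}
Put $\psi(t)=\min(|t|,1)$. By~\eqref{eq:moments} and the Paley--Zygmund inequality, there is an absolute $c_*>0$ such that $\E\psi(\zeta_i(v))\ge c_*$ whenever $\cE(v)=1$.

\emph{Proof of Cor.~\ref{cor:rip}.} For a fixed $v$, these estimates and Bernstein's inequality show that
\[
c\sqrt{\cE(v)}\le\tfrac1M\|\cB(v)\|_1\le C\sqrt{\cE(v)}
\]
with probability at least $1-Ce^{-cM}$, as in~\cite[Lemma~7]{LHSRJ}. Apply this to two unit vectors attaining $a_K$ and $b_K$. We get $\mathsf m\le C\sqrt{a_K}$ and $\mathsf M\ge c\sqrt{b_K}$, and we conclude with $\kappa_K\ge c\ln K$.\hfill$\square$

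\emph{Proof of Prop.~\ref{prop:suff}.} Let $\rho^2=9K/\phi_{9K}\ge9$ and $U=\{v:\cE(v)=1,\ \|v\|_1\le\rho\}$. Define
\[
Y=\sup_{v\in U}\Big(\E\psi(\zeta_1(v))-\frac1{M'}\sum_i\psi(\zeta_i(v))\Big).
\]
By symmetrization and contraction~\cite{LT}, with independent signs $\sigma_i$,
\[
\E Y\le2\rho\,\E\max_x\Big|\frac1{M'}\sum_i\sigma_i\zeta_i(e_x)\Big|\le C\rho\sqrt{\frac{\ln N}M}.
\]
The last step uses~\eqref{eq:moments} with $\cE(e_x)=1$, Bernstein's inequality, and $M\ge\ln N$. The hypothesis on $M$ thus ensures $\E Y\le c_*/4$. Since $0\le\psi\le1$, the bounded differences inequality gives $Y\le c_*/2$ with probability at least $1-e^{-cM}$.

If $h\ne0$ and $\|h\|_1\le3\sqrt K\|h\|$, then $h/\sqrt{\cE(h)}\in U$. On the above event, \eqref{eq:pair} therefore gives
\begin{equation}\label{eq:re}
\|\cB(h)\|_1\ge cM\sqrt{\cE(h)}\ge cM\sqrt{\phi_{9K}}\,\|h\| .
\end{equation}

Now take $h=\tilde f-f$. Both $f$ and $\tilde f$ are feasible, so $\|\cB(h)\|_1\le2\epsilon$. From $\|\tilde f\|_1\le\|f\|_1$ we get
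\[
\|h\|_1\le2\sqrt K\|h\|+2\|f-f_K\|_1 .
\]
If $\|h\|_1>3\sqrt K\|h\|$, this yields $\|h\|\le2\|f-f_K\|_1/\sqrt K$. Otherwise~\eqref{eq:re} yields $\|h\|\le C\epsilon/(M\sqrt{\phi_{9K}})$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:nec} and Corollary~\ref{cor:corner}}\label{app:nec}

Suppose that $h$ is orthogonal to all speckles. The nonnegative images $h_+$ and $h_-$ then have the same readings, and so the same estimate. Applying~\eqref{eq:io} to both shows that $(K,C_0)$-stability implies
\begin{equation}\label{eq:nsp}
\|h\|\le\frac{C_0}{\sqrt K}\|h\|_1=\frac{\|h\|_1}{3\sqrt s}.
\end{equation}
Let $v$ attain $\phi_s$, and let $v^x$ be its cyclic translate by $x$.

\emph{Proof of (i).} Write $\chi_{jl}(x)=e^{\im(\theta_j-\theta_l)\cdot x}/\sqrt N$ for $j\ne l$. By Assumption~\ref{a:grid}, these vectors are orthonormal and orthogonal to the constants. Moreover,
\[
S_m-Q=\sqrt N\sum_{j\ne l}\alpha_{mj}\bar\alpha_{ml}\,\chi_{jl}.
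\]
Let $P$ be the orthogonal projector onto the span of these $M$ real vectors, and put $\lambda_{jl}=\|P\chi_{jl}\|^2$. Then $\sum_{j\ne l}\lambda_{jl}=\operatorname{rank}P\le M$.

In the basis $(\chi_{jl})$, the matrix of $P$ depends only on the sketches. Their law is invariant under permutations of the core labels, and these act transitively on the pairs $j\ne l$. Hence all $\lambda_{jl}$ have the same expectation, which is at most $M/(Q(Q-1))$.

Averaging over translations cancels the cross terms between distinct frequencies, so
\[
\sum_x\|Pv^x\|^2=\sum_{j\ne l}\lambda_{jl}\,|\hat v(\theta_j-\theta_l)|^2 .
\]
The expectation of this sum is at most $M\phi_s$. By Markov's inequality, outside an event of probability at most $M\phi_s/s$, there is an $x$ with $N\|Pv^x\|^2\le s$.

For this $x$, let $r$ be the sum of $Pv^x$ and the constant image $\hat v(0)/N$. It is the orthogonal projection of $v^x$ onto a space containing all speckles. Since $|\hat v(0)|^2\le s$, we have $\|r\|_1^2\le N\|r\|^2\le2s$. The vector $h=v^x-r$ is orthogonal to all speckles, and
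\[
\|h\|_1\le(1+\sqrt2)\sqrt s,\qquad\|h\|^2\ge1-\frac{2s}N\ge\frac79 .
\]
This violates~\eqref{eq:nsp}, because $1+\sqrt2<\sqrt7$.

\emph{Proof of (ii).} By Assumption~\ref{a:grid} and Parseval's identity, $\frac1N\sum_x\xi_m(v^x)^2=\phi_s$ for every sketch with entries of modulus one. Centering does not increase the $\ell_2$-norm. Hence some translate $u=v^x$ has $\frac1M\|\cB(u)\|_1\le\sqrt{\phi_s}$.

The data $\frac12\cB(u_++u_-)$ are compatible with both $u_+$ and $u_-$ at the noise level $\epsilon=\frac12\|\cB(u)\|_1$. Applying~\eqref{eq:io} to both images gives $1=\|u\|\le\frac13+D_0\sqrt{\phi_s}$.\hfill$\square$

\emph{Proof of Cor.~\ref{cor:corner}.} Let $\ell=\lceil3N_1/(2\sqrt s)\rceil\le N_1/2$. Define $u\in\R^{N_1}$ by
\[
\hat u(\pi+2\pi i/N_1)=(1-|i|/\ell)_+,\qquad|i|\le N_1/2 .
\]
Then $(-1)^xu_x$ is a nonnegative Fej\'er kernel of sum one. Thus $\|u\|_1=1$, and Parseval's identity gives $\|u\|^2\ge2\ell/(3N_1)\ge1/\sqrt s$. The image $h=u\otimes u$ therefore has $\|h\|_1=1$ and $\|h\|^2\ge1/s$.

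We have $|\hat h|\le1$. Moreover, $\hat h(\theta_j-\theta_l)\ne0$ requires both coordinates of $\theta_j-\theta_l$ to exceed $\pi-3\pi/\sqrt s$ in modulus. Both cores are then within $3\pi/\sqrt s$ of a corner. It follows that $\cE(h)\le\beta(3\pi/\sqrt s)^2$, and normalizing $h$ proves~\eqref{eq:corner}.

For $s=K/(9C_0^2)$ we have $t=3\pi/\sqrt s$, so the probability bound follows from Prop.~\ref{prop:nec}(i). If $\beta(t)=0$, then $\hat h$ vanishes at all visibilities and at $0$. So $h$ is orthogonal to every possible speckle, and it violates~\eqref{eq:nsp}.\hfill$\square$

\section{Proof of Propositions~\ref{prop:arcsine} and~\ref{prop:uniform}}\label{app:random}

We use the following result of Brugiapaglia, Dirksen, Jung and Rauhut.

\begin{lemma}[{\cite[Thm.~1.1]{BDJR}}]\label{lem:bdjr}
Let $z_1,\dots,z_Q$ be independent copies of a random vector $z\in\mathbb C^N$ with entries of modulus at most one. Let $T\subset\{u\in\mathbb C^N:\|u\|_1\le\sqrt s\}$, $0<\delta<c$, and $Q\ge C\delta^{-2}s\ln(eN)\ln^2(s/\delta)$. With probability at least $1-2e^{-\delta^2Q/s}$,
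\begin{multline*}
\sup_{u\in T}\Big|\frac1Q\sum_q|\langle u,z_q\rangle|^2-\E|\langle u,z\rangle|^2\Big|\\
\le C\delta\Big(1+\sup_{u\in T}\E|\langle u,z\rangle|^2\Big).
\end{multline*}
\end{lemma}

For either layout, let $X,X'$ be two independent core positions before rounding, and let $[\,\cdot\,]$ denote rounding down to the grid. Let $w$ be the density of $X-X'$ with respect to the uniform probability measure on $[-\pi,\pi)^2$. Define
\[
g_v(\nu)=|\hat v([\nu])|^2,\qquad\cE_w(v)=\frac1{4\pi^2}\int_{[-\pi,\pi)^2}w\,g_v\,d\nu .
\]
The function $g_v$ has mean $\|v\|^2$ and is bounded by $\|v\|_1^2$.

\begin{lemma}[Random layouts]\label{lem:sample}
Let $s\ge1$, $0<\delta\le1/2$, and
\[
C\delta^{-2}s\ln N\ln^2(s/\delta)\le Q\le cN^{1/4}/\sqrt{\ln N}.
\]
With probability at least $0.95$, each of the two layouts satisfies Assumptions~\ref{a:band} and~\ref{a:grid} and
\begin{equation}\label{eq:sample}
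|\cE(v)-\cE_w(v)|\le\delta\big(\cE_w(v)+\|v\|_1^2/s\big)\quad\text{for all }v .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Distinctness.} The cores lie on the grid and in $[0,\pi)^2$. One coordinate takes its $i$-th value, $0\le i<N_1/2$, with probability at most $C/\sqrt{N_1\min(i+1,N_1/2-i)}$. The squared point probabilities of a core therefore sum to at most $C\ln^2N/N$.

A zero or repeated visibility gives a relation $\theta_j=\theta_l$, $\theta_j+\theta_l=2\theta_i$ or $\theta_j+\theta_l=\theta_i+\theta_{i'}$ among distinct indices. Condition on all cores except $j$ and $l$. By the Cauchy--Schwarz inequality, each relation has probability at most $C\ln^2N/N$. There are $O(Q^4)$ relations, so none occurs with probability at least $0.99$.

\emph{Rounding.} Put $\bar\cE(v)=\E|\hat v([X]-[X'])|^2$. Given $X'$, we have $[X-X']=[X-d]-[X']$ with $d=X'-[X']\in[0,2\pi/N_1)^2$. Each coordinate density is monotone on both halves of $(0,\pi)$, and gives mass at most $C/\sqrt{N_1}$ to an interval of length $2\pi/N_1$. The total variation distance between the laws of $X$ and $X-d$ is thus at most $C/\sqrt{N_1}\le1/Q$. Hence
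\[
|\bar\cE(v)-\cE_w(v)|\le\|v\|_1^2/Q .
\]

\emph{Sampling.} Let $\theta$ be a random core and $\delta'=\delta/8$. Apply Lemma~\ref{lem:bdjr} to $z=(e^{\im\theta\cdot x})_x$ and
\[
T=\{u:\E|\hat u(\theta)|^2+\|u\|_1^2/s\le1\},
\]
with a small constant multiple of $\delta$ as its parameter. By homogeneity, with probability at least $0.99$, for every complex $u$ the quantity
\[
\frac1Q\sum_q|\hat u(\theta_q)|^2+\frac{\|u\|_1^2}s
\]
lies within a factor $1\pm\delta'$ of its expectation.

As a function of either argument, $|\hat v(\theta-\theta')|$ has the form $|\hat u|$ with $\|u\|_1=\|v\|_1$. We apply the last estimate in each argument in turn. With $L=\|v\|_1^2/s$, the quantity $Q^{-2}\sum_{j,l}|\hat v(\theta_j-\theta_l)|^2+L$ then lies within a factor $(1\pm\delta')^2$ of $\bar\cE(v)+L$.

The double average differs from $\cE(v)$ by at most $\|v\|_1^2/Q\le\delta'L$. The rounding error obeys the same bound, and~\eqref{eq:sample} follows.
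\end{proof}

\emph{Proof of Prop.~\ref{prop:arcsine}.} Let $\varphi,\varphi'$ be independent uniform angles. Then $\frac\pi2(1+\cos(\varphi\pm\varphi'))$ are two independent arcsine coordinates, and their difference is $-\pi\sin\varphi\sin\varphi'$. The formula for the density of a product gives $w(\nu)=\omega(|\nu_1|/\pi)\,\omega(|\nu_2|/\pi)$, where
\begin{align*}
\omega(t)&=\frac4{\pi^2}\int_t^1\frac{dx}{\sqrt{(1-x^2)(x^2-t^2)}}\\
&=\frac4{\pi^2}\int_0^{\pi/2}\frac{d\varphi}{\sqrt{\sin^2\varphi+t^2\cos^2\varphi}} .
\end{align*}
The last integrand lies between $1$ and $1/\max(t,\sin\varphi)$. Integrating gives $\frac2\pi\le\omega(t)\le\frac4{\pi^2}(\ln\frac1t+3)$. With $Z=\ln(\pi^2/|\nu_1\nu_2|)$, the inequality between arithmetic and geometric means yields
\begin{equation}\label{eq:w}
\frac4{\pi^2}\le w\le\frac4{\pi^2}\Big(\frac{Z+6}\pi\Big)^2 .
\end{equation}

Under the uniform measure, $Z$ has density $ze^{-z}$ on $z>0$. If $v$ is a unit $K$-sparse vector, then $g_v$ is a probability density bounded by $K$. For $z_0=\ln K+\ln\ln K$, the mean of $g_v\,(Z-z_0)_+^2$ is at most
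\[
K\int_{z_0}^\infty(z-z_0)^2ze^{-z}\,dz=K(2z_0+6)e^{-z_0}\le C .
\]
By~\eqref{eq:w} and Minkowski's inequality,
\[
\frac2\pi\le\sqrt{\cE_w(v)}\le\frac2\pi\cdot\frac{\ln K+\ln\ln K+C}\pi .
\]

We apply Lemma~\ref{lem:sample} with $s=9K$ and $\delta=1/(10\ln K)$, as allowed by~\eqref{eq:range}. Every unit $v$ with $\|v\|_1^2\le9K$ has $\cE_w(v)\ge4/\pi^2$, so
\[
\cE(v)\ge(1-\delta)\tfrac4{\pi^2}-\delta\ge\tfrac14 .
\]
For these vectors we also have $|\cE(v)-\cE_w(v)|\le4\delta\,\cE_w(v)$. They include the unit $K$-sparse vectors, which gives the bound on $\kappa_K$.\hfill$\square$

\emph{Proof of Prop.~\ref{prop:uniform}.} Here $w(\nu)=4(1-|\nu_1|/\pi)(1-|\nu_2|/\pi)$. The set $\{w\le4\tau\}$ has measure $\tau(1+\ln\frac1\tau)$, which is at most $1/(18K)$ for $\tau=c/(K\ln K)$.

If $\|v\|=1$ and $\|v\|_1^2\le9K$, this set carries at most half of the mass of $g_v$. Hence $\cE_w(v)\ge2\tau$. Lemma~\ref{lem:sample}, with $s=9K/\tau$ and $\delta=1/3$, gives $\phi_{9K}\ge\tau$.

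For $t=18\pi/\sqrt K\ge2\pi/N_1$, we have $\E\beta(t)\le C/K$. By Markov's inequality, $\beta(t)\le C/K$ with probability at least $0.95$, for a larger $C$. Then~\eqref{eq:corner} gives $\phi_{K/36}\le C/K$. The statements on $M$ follow from Prop.~\ref{prop:suff} and from Prop.~\ref{prop:nec}(i) with $C_0=2$.\hfill$\square$

\begin{thebibliography}{18}

\bibitem{LHSRJ} O.~Leblanc, M.~Hofer, S.~Sivankutty, H.~Rigneault, and L.~Jacques, ``Interferometric lensless imaging: Rank-one projections of image frequencies with speckle illuminations,'' arXiv:2306.12698, 2023.

\bibitem{CCG} Y.~Chen, Y.~Chi, and A.~J. Goldsmith, ``Exact and stable covariance estimation from quadratic sampling via convex programming,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.

\bibitem{LWJ} O.~Leblanc, Y.~Wiaux, and L.~Jacques, ``Compressive radio-interferometric sensing with random beamforming as rank-one signal covariance projections,'' arXiv:2409.15031, 2024.

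\bibitem{HRS} M.~H\"ugel, H.~Rauhut, and T.~Strohmer, ``Remote sensing via $\ell_1$-minimization,'' \emph{Found. Comput. Math.}, vol.~14, 2014.

\bibitem{RHE} M.~Rossi, A.~M. Haimovich, and Y.~C. Eldar, ``Spatial compressive sensing for MIMO radar,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014.

\bibitem{Leech} J.~Leech, ``On the representation of $1,2,\dots,n$ by differences,'' \emph{J. London Math. Soc.}, vol.~31, 1956.

\bibitem{Keto} E.~Keto, ``The shapes of cross-correlation interferometers,'' \emph{Astrophys. J.}, vol.~475, 1997.

\bibitem{BS} R.~C. Barnard and S.~Steinerberger, ``Three convolution inequalities on the real line with connections to additive combinatorics,'' \emph{J. Number Theory}, vol.~207, 2020.

\bibitem{HR} H.~Halberstam and K.~F. Roth, \emph{Sequences}. Oxford Univ. Press, 1966.

\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952.

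\bibitem{RWY} G.~Raskutti, M.~J. Wainwright, and B.~Yu, ``Restricted eigenvalue properties for correlated Gaussian designs,'' \emph{J. Mach. Learn. Res.}, vol.~11, 2010.

\bibitem{KKMR} J.~A. Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi, ``On the power of preconditioning in sparse linear regression,'' in \emph{Proc. FOCS}, 2021.

\bibitem{Mendelson} S.~Mendelson, ``Learning without concentration,'' \emph{J. ACM}, vol.~62, 2015.

\bibitem{CDD} A.~Cohen, W.~Dahmen, and R.~DeVore, ``Compressed sensing and best $k$-term approximation,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.

\bibitem{Woj} P.~Wojtaszczyk, ``Stability and instance optimality for Gaussian measurements in compressed sensing,'' \emph{Found. Comput. Math.}, vol.~10, 2010.

\bibitem{OD} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.

\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

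\bibitem{BDJR} S.~Brugiapaglia, S.~Dirksen, H.~C. Jung, and H.~Rauhut, ``Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~53, 2021, arXiv:2005.06994.

\end{thebibliography}
\end{document}
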